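\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand\R{{\mathbb R}}
\newcommand\A{{\mathcal A}}
\newcommand\Hi{{\mathcal H}}
\newcommand\Di{{\mathcal D}}
\newcommand\bra[1]{\langle #1\rangle}
\DeclareMathOperator{\im}{Im}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Beta Dyson's Brownian Motions at Negative Temperature and the Freezing Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The high temperature regime $\beta N/2\to c$ of beta ensembles is formally dual to the freezing regime with $-c$ particles. We realize this duality by limit theorems for beta Dyson's Brownian motions with $c=-\chi<0$. The attractive interaction is cut off at a scale that tends to zero at an arbitrary rate, and the empirical measure is given mass $\chi$. We assume that the limiting initial measure has no atom of mass at least one, or consists only of such atoms. We prove a law of large numbers for every $\chi$ and for all times, including those after blow-up of the limiting equation, the logarithmic Keller--Segel equation on the line. The limit is the unique solution of an equation for a density and finitely many absorbing atoms. Started from $m$ unit atoms, it is the time reversal of the frozen dynamics until the first collision. In general, an atom born away from the existing ones has an integer mass $m$, and forms from $m$ Cauchy distributions whose centers follow the zeros of the $m$th Hermite polynomial. Every $m$ occurs.
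\end{abstract}

\section{Introduction}

For $\beta>0$, the Gaussian beta ensemble has density proportional to
$\prod_{i<j}|\lambda_j-\lambda_i|^\beta\prod_l e^{-\lambda_l^2/2}$.
Up to scaling, it is the law at a fixed time of beta Dyson's Brownian motions
\begin{equation}\label{DBM}
d\lambda_i=\sqrt2\,db_i+\beta\sum_{j:j\ne i}\frac{dt}{\lambda_i-\lambda_j},\qquad i=1,\dots,N,
\end{equation}
started at the origin. The $b_i$ are independent standard Brownian motions.

Two regimes of \eqref{DBM} concern us. In the freezing regime, $N=m$ is fixed and $\beta\to\infty$. Nakano, Trinh and Wang \cite{NTW} proved that $(\lambda_i(t/\beta))_i$ then converges to the finite free convolution
\begin{equation}\label{frozen}
(a_1,\dots,a_m)\boxplus_m\sqrt t\,(z_{1,m},\dots,z_{m,m}).
\end{equation}
Here the $a_i$ are the initial data and the $z_{j,m}$ are the zeros of the probabilist's Hermite polynomial $H_m$. The tuple \eqref{frozen} consists of the roots of $e^{-t\partial^2/2}\prod_i(z-a_i)$; see \cite{MSS} and \cite[Appendix B]{NTW}.

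In the high temperature regime, $N\to\infty$ and $\beta N/2\to c>0$. The limit $\mu_t$ of the empirical measures is a $c$-convolution: the function $\exp(-c\int\log(z-x)\,d\mu_t)$ solves the heat equation \cite{BCG,MP,NTT}. If $c=-m$ and $\mu_t$ is uniform on $m$ points, this function is a polynomial. The substitution $c=-m$ thus exchanges the formulas of the two regimes, up to signs; see \cite{DS,MP} and \cite[Section 2 and Remark 4.2]{NTW}. This duality is a continuation of formulas in a parameter. We ask whether it describes the particle system itself when $c$ is negative.

Write $c=-\chi$ with $\chi>0$. The particles now attract each other and the drift in \eqref{DBM} is not integrable at collisions, so we consider
\begin{equation}\label{SDE}
d\lambda_i=\sqrt2\,db_i-\frac{2\chi}N\sum_jK_N(\lambda_i-\lambda_j)\,dt,
\qquad \nu^N_t=\frac\chi N\sum_{i=1}^N\delta_{\lambda_i(t)}.
\end{equation}
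We assume that $K_N$ is odd and Lipschitz, that $0\le xK_N(x)\le1$, and that $xK_N(x)\to1$ uniformly on $\{|x|\ge\delta\}$ for each $\delta>0$. An example is $K_N(x)=x/(x^2+\varepsilon_N^2)$, with $\varepsilon_N\to0$ arbitrarily fast. The formal limit is
\begin{equation}\label{KS}
\partial_t\rho=(\rho'+2\rho\,\Hi\rho)',\qquad \Hi\rho(x)=\mathrm{p.v.}\!\int\frac{\rho(y)}{x-y}\,dy,
\end{equation}
where a prime is a derivative in space. This is the logarithmic Keller--Segel equation on the line, which blows up in finite time when $\chi>1$ \cite{CPS,BCC}. All the dual values $\chi=2,3,\dots$ lie in this range. We therefore need an equation that remains valid after blow-up.

Write $\bra{\nu,\varphi}=\int\varphi\,d\nu$ and $D\varphi(x,y)=(\varphi'(x)-\varphi'(y))/(x-y)$, with $D\varphi(x,x)=\varphi''(x)$.

\begin{definition}\label{def}
A \emph{solution} is a weakly continuous path $(\nu_t)_{t\ge0}$ of measures on $\R$ of mass $\chi$ with the following two properties. For almost every $t$, the measure
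$q_t=\sum_x\nu_t\{x\}(\nu_t\{x\}-1)\delta_x$ is nonnegative. For every $\varphi\in C_b^2(\R)$,
\begin{equation}\label{weak}
\bra{\nu_t,\varphi}=\bra{\nu_0,\varphi}+\int_0^tL_s\varphi\,ds,\qquad
L_s\varphi=\bra{\nu_s+q_s,\varphi''}-\iint D\varphi\,d\nu_s\,d\nu_s.
\end{equation}
\end{definition}

Without atoms, this is the weak form of \eqref{KS}. The term $q_s$ removes the diffusion and the self-interaction of each atom. We consider two kinds of initial measures of mass $\chi$:
\begin{itemize}
\item[(A)] every atom of $\nu_0$ has mass less than one (for instance, $\nu_0$ has a density);
\item[(B)] $\nu_0$ is a finite sum of atoms, each of mass at least one.
\end{itemize}
No moment condition is imposed. The main theorem is a law of large numbers (LLN) that holds through every collapse.

\begin{theorem}\label{thm:LLN}
Let $\chi>0$ and let $\nu_0$ satisfy {\rm(A)} or {\rm(B)}. There is exactly one solution $(\nu_t)_{t\ge0}$ starting from $\nu_0$. If the initial data in \eqref{SDE} are deterministic and $\nu_0^N\to\nu_0$ weakly, then $\nu^N_t\to\nu_t$ weakly in probability, uniformly for $t\in[0,T]$, for every $T<\infty$.
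\end{theorem}

In particular, the limit does not depend on the cutoff. The next theorem describes it.

\begin{theorem}\label{thm:structure}
Let $(\nu_t)$ be a solution.

{\rm(i)} For $t>0$, $\nu_t$ is the sum of finitely many atoms of mass at least one and a density $\rho_t$, smooth away from the atoms. These atoms move continuously, never lose mass, and stay together once they meet.

{\rm(ii)} If $\chi>1$, the mass of the largest atom tends to $\chi$ as $t\to\infty$.

{\rm(iii)} Under {\rm(A)}, let $P_0$ be the boundary value from the upper half-plane of $\exp\int\log\frac{z-x}{|i-x|}\,\nu_0(dx)$. The first positive time $T_*$ at which $\nu_t$ has an atom is the first positive time at which $e^{t\partial^2}P_0$ has a real zero. It is finite if and only if $\chi>1$.
\end{theorem}

The freezing regime appears in this limit in two ways: as an exact solution, and as the universal mechanism that creates atoms. Call $(x_0,t_0)$, with $t_0>0$, a \emph{birth point} if $x_0$ is an atom of $\nu_{t_0}$, while some neighborhood of $x_0$ contains no atom of $\nu_t$ for all $t<t_0$ close to $t_0$. Under (A), every atom at time $T_*$ is a birth point.

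\begin{theorem}\label{thm:duality}
{\rm(i)} Let $\chi=m$ be an integer and $\nu_0=\sum_{j=1}^m\delta_{a_j}$, with $a_1<\dots<a_m$. Until the first collision, $\nu_t=\sum_j\delta_{y_j(t)}$, where
\[
(y_1(t),\dots,y_m(t))\boxplus_m\sqrt{2t}\,(z_{1,m},\dots,z_{m,m})=(a_1,\dots,a_m).
\]

{\rm(ii)} Let $(x_0,t_0)$ be a birth point of any solution, for any $\chi$. Then $m=\nu_{t_0}\{x_0\}$ is an integer, $\rho_{t_0}$ extends analytically across $x_0$, and $\rho_{t_0}(x_0)>0$. As $t\uparrow t_0$, uniformly for $x$ near $x_0$,
\[
\rho_t(x)=\sum_{j=1}^m\frac1\pi\frac{\eta_j(t)}{(x-y_j(t))^2+\eta_j(t)^2}+\rho_{t_0}(x)+o(1),
\]
where, with $s=\sqrt{2(t_0-t)}$,
\[
y_j(t)=x_0+s\,z_{j,m}+O(s^2),\qquad \eta_j(t)=\pi\rho_{t_0}(x_0)\,s^2+O(s^3).
\]

{\rm(iii)} Every $m\ge1$ occurs in {\rm(ii)}, for some smooth initial density of mass $m+1$.
\end{theorem}

Let us separate these results from earlier ones. The threshold $\chi=1$ is known \cite{CPS,BCC}. So is the Cole--Hopf linearization of \eqref{KS} before blow-up \cite{SM,BLM}, whose repulsive version goes with the LLN of \cite{CL}. Theorem~\ref{thm:structure}(iii) is a form of these facts for measures. Pol\'a\v cik and \v Sver\'ak \cite{PS} studied singularities of the complex Burgers equation through the maximum principle and expansions in Hermite polynomials, and we borrow both ideas. Calvez and Gallou\"et \cite{CG} studied the quantization of collapsed mass for a deterministic discretization of \eqref{KS}. Mean-field limits of attractive log gases in the regime of regular solutions are treated in \cite{CRS}.

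For the planar Keller--Segel equation, point dynamics after blow-up were derived in \cite{Ve}. Measure-valued solutions were obtained as subsequential limits in \cite{Po,DoS,HS}, and they can depend on the regularization \cite{DoS}. Our treatment of $q_t$ follows the defect measures of these papers. See also \cite{Ta} for the planar particle system up to blow-up, and \cite{CGMN} for a collision of two collapsing solitons. For \eqref{KS}, we know of no earlier uniqueness theorem or LLN beyond blow-up.

Section~\ref{sect:MK} shows that the Markov--Krein transform solves a linear equation even when atoms are present. Section~\ref{sect:LLN} proves the LLN, and Section~\ref{sect:collapse} proves the other two theorems. Two computations are placed in the appendices.

\section{Markov--Krein transform with negative parameter}\label{sect:MK}

Fix a solution. The class of solutions is invariant under translations and under the scaling $(x,t)\mapsto(\ell x,\ell^2t)$. By \eqref{weak},
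\begin{equation}\label{lip}
|\bra{\nu_t-\nu_s,\varphi}|\le C_\chi\|\varphi''\|_\infty|t-s|.
\end{equation}
For $\im z>0$, put
\begin{gather*}
G(z,t)=\int\frac{\nu_t(dx)}{z-x},\qquad V(z,t)=\int\frac{q_t(dx)}{(z-x)^2},\\
P(z,t)=\exp\left(\int\log\frac{z-x}{|i-x|}\,\nu_t(dx)+\int_0^tL_s\log|i-\cdot|\,ds\right).
\end{gather*}
Up to a positive factor, $P$ is the function in the Markov--Krein relation with parameter $-\chi$. For $\varphi=\log(z-\cdot)$ we have $D\varphi(x,y)=-(z-x)^{-1}(z-y)^{-1}$. Hence \eqref{weak} gives $\partial_t\log P=G'+G^2-V$ for almost every $t$. Since $G=P'/P$,
\begin{equation}\label{heat}
\partial_tP=P''-VP,\qquad \partial_tG=(G'+G^2-V)'.
\end{equation}
Also, $|P(z,t)|\le e^{Ct}(1+|z|)^\chi$, and $|P(x+i\eta,t)|$ increases with $\eta$.

\begin{lemma}\label{lem:interior}
Suppose that $0<\ell^2\le t_0$ and $\nu_{t_0}([x_0-\ell,x_0+\ell])\le1-\delta$, with $\delta>0$. Near $(x_0,t_0)$, the function $P$ and all its space derivatives extend continuously to the real axis, and $P\ne0$ there. Moreover,
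\[
|\partial_x^kG(x_0+i0,t_0)|\le C(k,\delta,\chi)\,\ell^{-k-1},\qquad k\ge0.
\]
\end{lemma}

\begin{proof}
We may take $x_0=0$ and $\ell=1$, and multiply $P$ by a constant so that $|P(i,t_0)|=1$. By \eqref{lip}, there is $\tau=\tau(\delta,\chi)\in(0,1)$ with $\nu_t([-\frac12,\frac12])\le1-\delta/2$ for $|t-t_0|\le\tau$. For almost every such $t$, the measure $q_t$ vanishes on this interval. Thus $V$ and its space derivatives are bounded for $z=x+i\eta$ with $|x|\le\frac14$.

On the line $\eta=1$, both $G$ and $\partial_t\log P$ are bounded. So $|P(x+i,t)|$ is bounded above and below for these $x$ and $t$, and $|P|\le C$ for $0<\eta\le1$. Apply the interior estimates for the heat equation to \eqref{heat} on each horizontal segment. They bound all $\partial_x^kP$ and $\partial_t\partial_x^kP$ for $|x|\le\frac18$ and $|t-t_0|\le\tau/2$, uniformly in $\eta$. This gives the extension.

The mass bound yields $|P(x+i\eta,t)|\ge c\eta^{1-\delta/2}$. Therefore $|P(x,t)|\ge c\eta^{1-\delta/2}-C\eta$, which is a positive constant for a suitable small $\eta$. The bounds on $G=P'/P$ follow.
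\end{proof}

The set $\A=\{(x,t):\nu_t\{x\}\ge1\}$ is closed, by weak continuity. Lemma~\ref{lem:interior} applies at every point outside $\A$ with $t>0$. Thus, for every $t>0$,
\begin{equation}\label{decomp}
\nu_t=\sum_jM_j\delta_{a_j}+\rho_t(x)\,dx,\qquad M_j\ge1,
\end{equation}
and outside $\A$ the density $\rho=-\pi^{-1}\im G$ is a classical solution of
\begin{equation}\label{rho}
\partial_t\rho=(\rho'+2\rho v)',\qquad v=\operatorname{Re}G=\sum_j\frac{M_j}{x-a_j}+\Hi\rho.
\end{equation}
If $(x_0,t_0)\in\A$, then $|P(x_0+i\eta,t_0)|=O(\eta)$. By monotonicity in $\eta$, the boundary value of $P$ is therefore continuous on $\R\times(0,\infty)$, and vanishes there exactly on $\A$. It equals $|P|e^{i\pi u}$, where
\[
u(x,t)=\nu_t((x,\infty)).
\]
The key fact is that $V\ge0$ on the real axis. It implies that a block of mass one, once collapsed, stays collapsed. The proof is a nodal domain argument of Sturm type.

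\begin{lemma}\label{lem:block}
Let $t_0\ge0$ and $0\le\kappa\le\chi-1$. If $u(\cdot,t_0)$ takes no value in $(\kappa,\kappa+1)$, then neither does $u(\cdot,t)$ for any $t>t_0$.
\end{lemma}

\begin{proof}
For $t>t_0$, put $U=|P|\sin(\pi(u-\kappa))\,\mathbf 1_{\{\kappa<u<\kappa+1\}}$. This function is continuous, nonnegative and of polynomial growth. The open set $\{U>0\}$ does not meet $\A$. On that set $U=\im(e^{-i\pi\kappa}P)$, so $\partial_tU=U''-VU\le U''$. The maximum principle gives
\[
U(\cdot,t)\le e^{(t-s)\partial^2}U(\cdot,s),\qquad t_0<s<t.
\]
As $s\downarrow t_0$, we have $u(x,s)\to u(x,t_0)$ for almost every $x$, and hence $U(x,s)\to0$. Dominated convergence shows that $U=0$. So $u(\cdot,t)$ omits $(\kappa,\kappa+1)$ away from the atoms, and by right continuity also at the atoms.
\end{proof}

\begin{corollary}\label{cor:path}
An atom of $\nu_{t_0}$ of mass $M\ge1$ continues, for all $t\ge t_0$, as a continuous path $a(t)$ of atoms with nondecreasing mass. Two such paths that meet coincide afterwards.
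\end{corollary}

\begin{proof}
The function $u(\cdot,t_0)$ jumps across an open interval of length $M$. Apply Lemma~\ref{lem:block} to its subintervals of length one. Then $u(\cdot,t)$ jumps across the whole interval at a single point $a(t)$. This point is the unique quantile of $\nu_t$ at the midpoint of the interval, so it is continuous in $t$. The same argument, started at a later time, gives the other assertions.
\end{proof}

\section{Beta Dyson's Brownian motions at negative temperature}\label{sect:LLN}

\begin{proof}[Proof of Theorem~\ref{thm:LLN}]
Lemma~\ref{lem:tight} below shows that $(\nu^N)$ is tight and that its limit points are solutions. This also gives existence, so only uniqueness remains.

Under (B), Corollary~\ref{cor:path} shows that the paths issued from the initial atoms carry all the mass. Test \eqref{weak} with a function that is linear near one atom and zero near the others. Between collisions we obtain
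\[
\dot a_j=-2\sum_{l\ne j}\frac{M_l}{a_j-a_l},
\]
and colliding atoms merge. This determines the solution.

Under (A), there are $\ell,\delta>0$ such that every interval of length $\ell$ has $\nu_0$-mass at most $1-\delta$. By \eqref{lip}, no atom of mass at least one appears for a short time. During that time $V=0$, so $P(\cdot,t)=e^{t\partial^2}P(\cdot,0)$ on each horizontal line. Any two solutions thus agree on an interval of positive length. The maximal such interval is closed, and Lemma~\ref{lem:unique} shows that it has no finite right endpoint.
\end{proof}

Lemma~\ref{lem:unique} is an energy estimate in coordinates that align the atoms of two solutions. To prepare it, we find the velocity of an atom (Lemma~\ref{lem:motion}) and show that the density vanishes at an atom (Lemma~\ref{lem:decay}).

\subsection{Limit points}

\begin{lemma}\label{lem:tight}
If $\nu_0^N\to\nu_0$ weakly, then $(\nu^N)$ is tight in the space of weakly continuous paths. Every limit point is almost surely a solution.
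\end{lemma}

\begin{proof}
Put $k_N(x)=1-xK_N(x)\in[0,1]$. By It\^o's formula and symmetrization, $\bra{\nu^N_t,\varphi}$ has drift
\[
\bra{\nu_t^N,\varphi''}-\iint D\varphi\,d\nu^N_td\nu^N_t+\iint D\varphi(x,y)\,k_N(x-y)\,d\nu^N_td\nu^N_t.
\]
Its martingale part has quadratic variation at most $2\chi^2t\|\varphi'\|_\infty^2/N$. The drift is bounded by $C\|\varphi''\|_\infty$. Taking $\varphi(\cdot/R)$, where $\varphi=0$ on $[-1,1]$ and $\varphi=1$ outside $[-2,2]$, shows that no mass escapes to infinity. Tightness follows as in \cite[\S4.3]{AGZ}.

By Skorokhod's representation, assume that a subsequence converges almost surely to $\nu$, and that the martingale parts tend to zero for a countable dense family in $C_c^2$. Fix a realization. Along a further subsequence, the measures $k_N(x-y)\nu^N_t(dx)\nu^N_t(dy)\,dt$ converge. Their limit is carried by the diagonal and dominated by $\nu_t(dx)\nu_t(dy)\,dt$. Hence \eqref{weak} holds with $q_t$ replaced by some $\hat q_t$ with $0\le\hat q_t\le\sum_x\nu_t\{x\}^2\delta_x$. A cutoff extends it to $C_b^2$. Denote the corresponding functional by $\hat L_t$.

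To identify $\hat q_t$, take $f,h\in C_c^\infty$ with $h(x)=x^2/2$ near zero, and let $\Phi_r(x,y)=f(x)r^2h((x-y)/r)$. Then
\[
\frac d{dt}\iint\Phi_r\,d\nu_td\nu_t=\int\bigl(\hat L_t\Phi_r(\cdot,y)+\hat L_t\Phi_r(y,\cdot)\bigr)\,\nu_t(dy).
\]
As $r\to0$, the function $\Phi_r$ and its first derivatives tend to zero uniformly. Its second derivative in either variable is bounded and tends to $f(y)\mathbf 1_{\{x=y\}}$. Dominated convergence gives
\[
\int_{t_1}^{t_2}\sum_yf(y)\,\nu_t\{y\}\bigl(\nu_t\{y\}+\hat q_t\{y\}-\nu_t\{y\}^2\bigr)\,dt=0
\]
for all $f,t_1,t_2$. Thus $q_t=\hat q_t\ge0$ for almost every $t$.
\end{proof}

\subsection{A solution near its atoms}\label{sect:near}

For the rest of this section, fix a positive time and take it as the new time origin. The solution is then also defined slightly before $t=0$. Let $x_j$ be the atoms at $t=0$, if there are any. Let $a_j(t)$ and $M_j(t)$ be their paths and masses, and put
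\[
d(x,t)=\min\bigl(1,\min_j|x-a_j(t)|\bigr).
\]
Monotonicity and weak continuity give $M_j(t)\to M_j(0)$ as $t\downarrow0$. Therefore $\nu_t-\sum_jM_j(t)\delta_{a_j(t)}$ converges weakly to an atomless measure, and the distribution functions converge uniformly. In particular, there are no other atoms for small $t$. For every $\varepsilon>0$ there are $R,T>0$, which may be taken as small as we wish, such that for $0\le t\le T$,
\begin{equation}\label{small}
\sup_x\int_{x-R}^{x+R}\rho_t\le\varepsilon,\qquad M_j(t)-M_j(0)\le\varepsilon,\qquad |a_j(t)-a_l(t)|\ge4R\quad(j\ne l).
\end{equation}
Use this once with $\varepsilon=\frac12$. Lemma~\ref{lem:interior} and \eqref{rho} then give, for small $t\ge0$,
\begin{equation}\label{scale}
|\partial_x^k\rho|+|\partial_x^kv|\le C_kd^{-k-1},\qquad|\partial_t\rho|\le Cd^{-3}.
\end{equation}

\begin{lemma}\label{lem:motion}
Let $a=a_j$. For small $T$, the function $\Lambda(t)=\int_{y\ne a(t)}|y-a(t)|^{-1}\nu_t(dy)$ is integrable on $[0,T]$. The path $a$ is absolutely continuous there, and
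\begin{equation}\label{motion}
\dot a(t)=-2\int_{y\ne a(t)}\frac{\nu_t(dy)}{a(t)-y}.
\end{equation}
\end{lemma}

\begin{proof}
Take $\varepsilon=1/100$ in \eqref{small}, write $M=M_j(t)$, and let $r\ll R$. With $\psi(x)=(1+x^2)^{-1}$, put
\[
F(x,t)=\int\psi\Bigl(\frac{y-x}r\Bigr)\nu_t(dy)=-r\im G(x+ir,t).
\]
On $|x-a|\le r/4$, the difference $F-M\psi((a-x)/r)$ and its first two derivatives in $x/r$ are at most $3\varepsilon$ in absolute value. Hence $r^2F''\le-1$ there, and $F$ has a unique critical point $x_r(t)$ in this interval. It is an interior maximum, and it is Lipschitz in $t$.

We apply Lemma~\ref{lem:conc} at $x_r$ and use its notation. Since $\psi(1/4)^2>3/4$, we have $\Gamma\ge J/2\ge c\int_{a-r}^{a+r}\rho_t$. Since $F(x_r,t)\ge F(a,t)\ge M$, the integral of $1-\psi$ against $\nu_t$ over $[a-R,a+R]$ is at most $4\varepsilon$. By the Cauchy--Schwarz inequality, this interval contributes at most $\sqrt B$ to $A$. Its complement contributes $O(r^2)$. Thus $2A^2\le4B+Cr^4$, and
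\[
c\int_{a-r}^{a+r}\rho_t\le r^2\frac d{dt}F(x_r(t),t)+Cr^4.
\]
As $0\le F\le\chi$, we get $\int_0^T\!\int_{a-r}^{a+r}\rho_t\,dx\,dt\le Cr^2$. A sum over dyadic $r$ proves that $\Lambda$ is integrable.

Next write $G=M/(z-a)+g$ and $V=M(M-1)/(z-a)^2+V^\circ$. The terms involving only the atom cancel in \eqref{heat}, leaving
\[
\partial_tG'=\Bigl(\frac{2Mg}{z-a}+g'+g^2-V^\circ\Bigr)''.
\]
At $z=x_r+ir$ we have $|z-y|\ge c(r+|y-a|)$ for real $y$. Hence $r^k|g^{(k)}(z)|\le C_k\min(\Lambda,1/r)$. If $\Lambda(t)<\infty$, then as $r\to0$ we have $g(z)\to g(a)\in\R$ and $r^kg^{(k)}(z)\to0$ for $k\ge1$. Consequently
\[
r^3\partial_tG'(z,t)=2g(a)\,r^3G''(z,t)+o(1),
\]
with an error bounded by $C(1+\Lambda)$. Differentiate the identity $\im G'(x_r+ir,t)=0$ in $t$, and use $r^3\im G''=-r^2F''\ge1$. This gives $\dot x_r\to-2g(a)$ in $L^1(0,T)$. Since $x_r\to a$ uniformly, \eqref{motion} follows.
\end{proof}

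\begin{lemma}\label{lem:decay}
For every $\varepsilon_1>0$ there are $R,T>0$ such that
\begin{equation}\label{decay}
\rho+d\,|\rho'|\le\frac{\varepsilon_1}d\min\Bigl(1,\frac d{\sqrt t}\Bigr)^{5/3}
\qquad\text{for }0<d\le R,\quad 0<t\le T.
\end{equation}
\end{lemma}

\begin{proof}
\underline{Step 1} (A barrier). Fix $j$, and put $M=M_j(0)$ and $\gamma=19/10$. For $\xi\ne0$, define
\begin{gather*}
\mathcal L\Phi=\Phi''-\frac{2M}\xi\Phi'+\frac{\gamma\Phi+\xi\Phi'}2,\qquad h(\xi)=\frac1{|\xi|(1+\xi^2)},\\
\Phi_0=|\xi|^{2M+1}e^{-\xi^2/4},\qquad\Phi_1=\frac{|\xi|}{(1+\xi^2)^2}.
\end{gather*}
A computation gives $\mathcal L\Phi_0=(\gamma/2-1)\Phi_0<0$. The ratio $\mathcal L\Phi_1/h$ tends to $-2M$ at zero and to $(\gamma-3)/2$ at infinity. So for small $\delta>0$, the function $\Phi=\Phi_0+\delta\Phi_1$ satisfies $\mathcal L\Phi\le-ch$ with $c>0$. Also $|\Phi'/\xi|\le Ch$, and $\Phi''=o(h)$ at infinity.

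The function $\Psi=\xi^2\Phi'$ satisfies $|\Psi|+|\xi\Psi'|\le C\xi^2(1+\xi^2)^{-2}$. It follows that
\begin{equation}\label{kernel}
\left|\frac{\Psi(\xi)-\Psi(\eta)}{\xi\eta(\xi-\eta)}\right|\le\frac{Ch(\eta)}{1+\xi^2}\qquad(0<|\eta|\le|\xi|).
\end{equation}
Indeed, use the mean value theorem if $|\xi-\eta|\le|\xi|/2$, and otherwise bound the two terms separately.

\underline{Step 2} (Decay of mass). Let $\nu_s^\circ$ and $q_s^\circ$ be $\nu_s$ and $q_s$ with the $j$th atom removed, written in the coordinate $y=x-a_j(s)$. For a test function $\varphi(y,s)$ vanishing near $y=0$, equations \eqref{weak} and \eqref{motion} give
\begin{equation}\label{moving}
\begin{split}
\frac d{ds}\bra{\nu_s^\circ,\varphi}={}&\Bigl\langle\nu_s^\circ,\partial_s\varphi+\varphi''-\frac{2M_j(s)}y\varphi'\Bigr\rangle+\bra{q_s^\circ,\varphi''}\\
&-\iint\frac{x^2\varphi'(x)-y^2\varphi'(y)}{xy(x-y)}\,d\nu_s^\circ\,d\nu_s^\circ.
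\end{split}
\end{equation}
The last kernel equals $D\varphi(x,y)+\varphi'(x)/y+\varphi'(y)/x$, where the two extra terms come from $\dot a_j$.

Let $0<r\le\sqrt t$ and $0\le s\le t\le T$. We use \eqref{moving} with
\[
\varphi=\tau^{-\gamma/2}\Phi(\xi),\qquad \tau=t-s+r^2,\qquad\xi=y/\sqrt\tau.
\]
To justify this, cut $\varphi$ off near $y=0$. The approximations satisfy $|\varphi'|\le C$ and $|\varphi''|\le C/|y|$ uniformly, so dominated convergence applies because $\Lambda$ is integrable.

By Step 1 and \eqref{small},
\[
\tau^{1+\gamma/2}\frac d{ds}\bra{\nu^\circ_s,\varphi}\le
\bigl(-c+C\varepsilon+o(1)+C\bra{\nu_s^\circ,(1+\xi^2)^{-1}}\bigr)\bra{\nu_s^\circ,h(\xi)}.
\]
The term $o(1)$ comes from $q^\circ_s$ and tends to zero with $T/R^2$. Moreover, $\bra{\nu_s^\circ,(1+\xi^2)^{-1}}\le\varepsilon+2\chi T/R^2$. Choose $\varepsilon$, and then $T$, so small that the derivative is nonpositive. Comparing $s=t$ with $s=0$ gives
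\begin{equation}\label{massdecay}
\int_{r\le|x-a_j(t)|\le3r}\rho_t\le C(r/\sqrt t)^\gamma.
\end{equation}
For $r>\sqrt t$ this bound is trivial.

\underline{Step 3} (Interpolation). Keep the constant in \eqref{massdecay} fixed, and apply \eqref{small} with a new $\varepsilon$. Let $d=d(x,t)\le R$. By \eqref{scale}, the function $\xi\mapsto d\,\rho_t(x+d\,\xi)$ has uniformly bounded derivatives of each order on $[-\frac12,\frac12]$. Its integral $I$ over this interval is at most $\min(\varepsilon,C(d/\sqrt t)^\gamma)$. Interpolating between $L^1$ and $C^k$, with $k$ large, bounds its $C^1$ norm by $CI^{19/20}\le C\varepsilon^{1/20}I^{9/10}$. Since $9\gamma/10>5/3$, this proves \eqref{decay}.
\end{proof}

\subsection{Uniqueness}

\begin{lemma}\label{lem:unique}
Two solutions $\nu$ and $\tilde\nu$ that agree at a positive time agree for a short time afterwards.
\end{lemma}

\begin{proof}
We use the setting of Section~\ref{sect:near}, with tildes for the second solution. We write $\|\cdot\|$ for the $L^2(\R)$ norm. All $o(\cdot)$ terms refer to $t\downarrow0$.

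\underline{Step 1} (Aligning the atoms). Fix $\zeta_j\in C_c^\infty(\R;[0,1])$ with disjoint supports and $\zeta_j=1$ near $x_j$. Put
\begin{gather*}
\alpha_j=\tilde a_j-a_j,\qquad\mu_j=\tilde M_j-M_j,\qquad\Theta(x)=x+\sum_j\alpha_j\zeta_j(x),\\
\sigma=\Theta'\cdot(\tilde\rho\circ\Theta),\qquad w=\sigma-\rho.
\end{gather*}
For small $t$, the map $\Theta$ is a diffeomorphism, equal near $x_j$ to the translation that sends $a_j$ to $\tilde a_j$. With $S=\sum_jM_j/(x-a_j)$, equation \eqref{rho} gives
\begin{equation}\label{w}
\partial_tw=(w'+2Sw+X+Y)'
\end{equation}
away from the atoms, where
\begin{gather*}
X=2w\,\Hi\rho+2\sigma\,\Hi w+2\sigma\sum_j\frac{\mu_j}{x-a_j}+e,\qquad Y=\frac\sigma{\Theta'}\sum_j\dot\alpha_j\zeta_j,\\
e=\tilde\rho'\circ\Theta-\sigma'+2\sigma\Bigl(\frac{\tilde v\circ\Theta}{\Theta'}-\Hi\sigma-\sum_j\frac{\tilde M_j}{x-a_j}\Bigr).
\end{gather*}
The kernel $\frac{\Theta'(y)}{\Theta(x)-\Theta(y)}-\frac1{x-y}$ is $O(|\alpha|)$. Hence, uniformly in $x$,
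\begin{equation}\label{comm}
(\Hi\tilde\rho)\circ\Theta=\Hi\sigma+O(|\alpha|),\qquad\frac1{\Theta-\tilde a_j}=\frac1{x-a_j}+O(|\alpha|).
\end{equation}
The functions $\Theta'-1$ and $\Theta''$ are $O(|\alpha|)$. They are supported in a fixed compact set $W$ away from the atoms, where \eqref{scale} gives uniform bounds. Thus $|e|\le C|\alpha|(\sigma+\mathbf 1_W)$.

\underline{Step 2} (The energy). Define
\[
\omega=t+\sum_j\zeta_j\cdot(x-a_j)^2+1-\sum_j\zeta_j,\qquad
\Di(f)=\int\omega\Bigl(f'^2+\frac{f^2}{d^2}\Bigr)dx.
\]
The weight $\omega$ is comparable to $t+d^2$, and $|\omega'|\le Cd$. The $L^2$ bound for $\Hi$ and the inequality $\|f\|_\infty^2\le\|f\|\|f'\|$ give
\begin{equation}\label{Sob}
\|f\|\le C\Di(f)^{1/2},\qquad\|\Hi f\|_\infty\le Ct^{-1/4}\Di(f)^{1/2}.
\end{equation}
By Lemma~\ref{lem:decay}, the region $\{d\le R\}$ contributes at most $C\varepsilon_1^2t^{-1/2}$ to $\Di(\rho)$. The region $\{d>R\}$ contributes at most $C_R$, since there $\rho$ is nonnegative with bounded derivatives, so that $\rho^2+\rho'^2\le C_R\rho$. The same holds for $\sigma$. Together with \eqref{motion} and \eqref{comm}, this yields
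\begin{equation}\label{littleo}
\Di(\rho)+\Di(\sigma)+\|\Hi\rho\|_\infty+|\dot a_j|+|\dot{\tilde a}_j|=o(t^{-1/2}).
\end{equation}
Put $n_j=\bra{\tilde\nu-\nu,\zeta_j}$, and
\[
E=\int\omega w^2dx,\qquad Z=E+|\alpha|^2+|n|^2,\qquad\Di=\Di(w).
\]

\underline{Step 3} (The finite-dimensional terms). If $\theta$ has bounded $L^2$ and $C^1$ norms, then
\[
\bra{\tilde\nu-\nu,\theta}=\int\theta w\,dx+\sum_j\mu_j\theta(a_j)+O(|\alpha|),\qquad
\Bigl|\int\theta w\,dx\Bigr|\le Ct^{-1/4}E^{1/2}.
\]
The second bound uses $\int_{\{d<1\}}\omega^{-1}\le Ct^{-1/2}$. The choice $\theta=\zeta_j$ bounds $\mu_j$. Since $\zeta_j''$ vanishes at all atoms, \eqref{weak} gives $\dot n_j=\bra{\tilde\nu-\nu,\theta}$ with
\[
\theta=\zeta_j''-\int D\zeta_j(\cdot,y)\,(\nu+\tilde\nu)(dy),
\]
which also has bounded $L^2$ and $C^1$ norms. Finally, \eqref{motion} and \eqref{comm} give $\dot\alpha_j=-2\Hi w(a_j)+O(|\alpha|+|\mu|)$. Altogether,
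\begin{equation}\label{finite}
|\mu|+|\dot n|\le Ct^{-1/4}Z^{1/2},\qquad|\dot\alpha|\le Ct^{-1/4}(\Di^{1/2}+Z^{1/2}).
\end{equation}

\underline{Step 4} (The energy inequality). Multiply \eqref{w} by $\omega w$ and integrate. Locally uniformly in $t>0$, Lemma~\ref{lem:decay} shows that near an atom $w=O(d^{2/3})$, while the flux in \eqref{w} is $O(d^{-1/3})$. Both are in $L^2$. Hence there are no boundary terms, and
\[
\frac{\dot E}2=-\int\omega w'^2+\int\Bigl(\frac{\partial_t\omega+\omega''}2+\omega S'-\omega'S\Bigr)w^2-\int(\omega w)'X+\int\omega wY'.
\]
Near $a_j$, with $y=x-a_j$, the coefficient of $w^2$ is at most
\[
\tfrac32-2M_j+C|y|+|y\dot a_j|-M_j\omega/y^2.
\]
Since $M_j\ge1$, this coefficient is everywhere at most $-\omega/d^2+C\omega+Cd\max_j|\dot a_j|$. Now use $d\le C\omega/\sqrt t$ and \eqref{littleo}:
\begin{equation}\label{energy}
\frac{\dot E}2\le-\Di+o(t^{-1})E+C\Di^{1/2}\|\sqrt\omega X\|+E^{1/2}\|\sqrt\omega\,Y'\|.
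\end{equation}

By \eqref{littleo} and \eqref{finite}, the first, third and fourth terms of $X$ contribute $o(t^{-1/2})Z^{1/2}$ to $\|\sqrt\omega X\|$. For the second term, $\sqrt\omega\,\sigma$ is at most $C\varepsilon_1$ on $\{d\le R\}$ and at most $C_R$ elsewhere. Also
\[
\|\Hi w\|_{L^2(d>R)}\le C_R\bigl(\|w\|_{L^1(d\le R/2)}+\|w\|_{L^2(d>R/2)}\bigr)\le C_Rt^{-1/4}E^{1/2}.
\]
Thus, for each fixed $\varepsilon_1$ and with $C$ independent of $\varepsilon_1$,
\[
\|\sqrt\omega X\|\le C\varepsilon_1\Di^{1/2}+o(t^{-1/2})Z^{1/2}.
\]
Furthermore,
\[
\|\sqrt\omega\,Y'\|\le C|\dot\alpha|\,\Di(\sigma)^{1/2}\le o(t^{-1/2})(\Di^{1/2}+Z^{1/2}).
\]
Fix $\varepsilon_1$ small. Add the derivatives of $|\alpha|^2/2$ and $|n|^2/2$ to \eqref{energy}, bound them by \eqref{finite}, and absorb the terms containing $\Di^{1/2}$ by Young's inequality. We obtain $\dot Z\le o(t^{-1})Z$. Hence $t^{-1/4}Z(t)$ is nonincreasing for small $t>0$.

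\underline{Step 5} (The initial value). As in Nagumo's uniqueness criterion, it now suffices to show that $Z\le C\sqrt t$. By \eqref{lip}, $|n|\le Ct$. By \eqref{littleo}, both $a_j$ and $\tilde a_j$ stay within $\sqrt t$ of $x_j$, so $|\alpha|^2\le Ct$. On $\{d<8\sqrt t\}$, Lemma~\ref{lem:decay} gives $\omega w^2\le C$. Elsewhere, \eqref{scale} gives
\[
|w|\le|\sigma-\tilde\rho_t|+|\tilde\rho_t-\rho_0|+|\rho_t-\rho_0|\le C\sqrt t\,d^{-2}+Ct\,d^{-3}\le C\sqrt t\,d^{-2}.
\]
So $\{d<1\}$ contributes at most $C\sqrt t$ to $E$. The set $\{d=1\}$ contributes at most $C\sqrt t\,\|w\|_{L^1}\le C\sqrt t$. Therefore $t^{-1/4}Z\to0$, and $Z=0$ for small $t$. By \eqref{finite}, also $\mu=0$, and the solutions coincide.
\end{proof}

\section{Collapse and the freezing regime}\label{sect:collapse}

\subsection{Frozen dynamics and the birth of atoms}

\begin{proof}[Proof of Theorem~\ref{thm:duality}]
(i) By Corollary~\ref{cor:path}, the solution consists of $m$ unit atoms until the first collision. Then $V=0$, and $P$ is a polynomial of degree $m$ that solves the heat equation. Hence $\prod_j(z-a_j)=e^{-t\partial^2}\prod_j(z-y_j(t))$, which is the stated identity.

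(ii) Take $x_0=0$. For $t<t_0$ close to $t_0$, the function $V(\cdot,t)$ is holomorphic and uniformly bounded on a fixed disc about zero, and real on the real axis. The bounded solution $P$ of \eqref{heat} is then analytic in space. Indeed, interior estimates on nested cylinders give $|\partial_x^kP|\le C^{k+1}k!$ up to time $t_0$, and they need no regularity of $V$ in $t$. So $P$ extends to a bounded holomorphic solution on a smaller disc.

The residue $m$ of $G=P'/P$ at $(0,t_0)$ is the order of a zero, hence an integer. After division by a complex constant,
\[
P(z,t_0)=z^m+gz^{m+1}+O(z^{m+2}).
\]
Thus $\rho_{t_0}$ is analytic across zero, and $\im g=-\pi\rho_{t_0}(0)$. Lemma~\ref{lem:Hermite} gives
\[
s^{-m}P(s\xi,t)=H_m(\xi)+gsH_{m+1}(\xi)+O(s^2).
\]
The zeros of $H_m$ are simple, and $H_{m+1}=\xi H_m-H_m'$. By Rouch\'e's theorem, the $m$ zeros of $P(\cdot,t)$ near the origin are therefore
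\begin{equation}\label{zeros}
y_j-i\eta_j=s\,z_{j,m}+gs^2+O(s^3).
\end{equation}
The quotient of $P(z,t)$ by $\prod_j(z-y_j+i\eta_j)$ converges to $z^{-m}P(z,t_0)$, uniformly on a small disc. Taking logarithmic derivatives and imaginary parts gives the formula for $\rho_t$.

It remains to prove that $\im g\ne0$. Write $P=Y_1+iY_2$, with $Y_1$ and $Y_2$ real on the real axis. Both solve the first equation in \eqref{heat}. Shortly before $t_0$, the density has positive mass near zero and there are no atoms nearby. The strong maximum principle for \eqref{rho} then gives $\rho_{t_0}>0$ in a punctured neighborhood of zero. Consequently $Y_2(\cdot,t_0)$ is not identically zero, and $Y_2(z,t_0)=bz^n+\cdots$ with $n>m$ and $b\ne0$.

The inequality $\rho_t\ge0$ reads $Y_1Y_2'-Y_1'Y_2\le0$. Rescaling it by Lemma~\ref{lem:Hermite}, we find
\[
b\,(H_mH_n'-H_m'H_n)\le0\quad\text{on }\R.
\]
So the numbers $H_m(z_{k,n})/H_n'(z_{k,n})$, $k=1,\dots,n$, are all nonnegative or all nonpositive. They are not all zero, because $m<n$. By Lagrange interpolation, their sum is the coefficient of $\xi^{n-1}$ in $H_m$. This forces $n=m+1$, and so $\im g=b\ne0$.

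(iii) Consider $Q(z,t)=e^{-(t_0-t)\partial^2}[z^m(1-iz)]$, for which $g=-i$. Its $m$ zeros near the origin obey \eqref{zeros}, and its remaining zero is near $-i$. If $t_0$ is small, all zeros therefore lie in the open lower half-plane for $0\le t<t_0$. For $\im z>0$, the Cauchy distribution with center $y$ and width $\eta$ has Stieltjes transform $(z-y+i\eta)^{-1}$. Let $\nu_0$ be the sum of the $m+1$ Cauchy distributions attached in this way to the zeros of $Q(\cdot,0)$.

For the solution starting from $\nu_0$, the function $P$ is a constant multiple of $Q$ up to the first time an atom appears. Atoms are the real zeros of $P$. So this time is $t_0$, and $(0,t_0)$ is a birth point of mass $m$.
\end{proof}

\subsection{The first collapse and the long time limit}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Part (i) is \eqref{decomp} together with Corollary~\ref{cor:path}.

(ii) Let $M_*(t)$ be the largest atomic mass, taken to be one if there is no atom. It is nondecreasing for $t>0$. Suppose that $M_*\le\chi-3\delta$ at all times, with $0<\delta<1$. Let $f(t)=\max_xF(x,t)$, with $F$ as in Lemma~\ref{lem:conc}, and choose $r$ so large that $f(0)>\chi-\delta$. The function $f$ is Lipschitz, and for almost every $t$ its derivative equals $\partial_tF$ at a maximizer.

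As long as $f\ge\chi-\delta$, the quantities of Lemma~\ref{lem:conc} satisfy
\[
I_2\ge2I_1-\chi\ge\chi-2\delta,\qquad\Gamma\ge\delta,\qquad A^2\le B(\chi-I_1)\le B.
\]
Hence $\dot f\ge2\delta/r^2$ for almost all times. This contradicts $f\le\chi$.

(iii) We saw in Section~\ref{sect:LLN} that $T_*>0$. If $T_*$ is finite, there is an atom at time $T_*$, because $\A$ is closed and the $\nu_t$ are tight on bounded time intervals. Up to that time $V=0$, so $P=e^{t\partial^2}P_0$. The real zeros of $P$ at positive times are exactly the atoms, which identifies $T_*$.

If $\chi>1$, then $T_*<\infty$ by (ii). Conversely, if $T_*<\infty$, Theorem~\ref{thm:duality}(ii) shows that $\nu_{T_*}$ has a nonzero density besides an atom of mass at least one. Thus $\chi>1$.
\end{proof}

\begin{remark}[Duality and scope]
The integer in the substitution $c=-m$ now has a meaning for the particle system. Mass one, carried by about $2/|\beta|$ particles, is the least mass that can remain collapsed, and each such cluster behaves as one frozen particle. The sign changes in the formal duality correspond to the reversal of time.

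Theorem~\ref{thm:LLN} imposes no rate on the cutoff. By a diagonal argument, it also applies to any limiting laws of $\nu^N$ obtained by first letting $\varepsilon\to0$ in $x/(x^2+\varepsilon^2)$ with $N$ fixed. We have not proved uniqueness for an arbitrary initial measure that combines atoms of mass at least one with other mass. Theorem~\ref{thm:duality}(ii) does not describe a collapse onto an existing atom, although Theorem~\ref{thm:LLN} remains valid through such an event.
\end{remark}

\appendix
\section{An inequality for the concentration of mass}

Fix a solution and $r>0$, and let $\psi(x)=(1+x^2)^{-1}$. For given $x$ and $t>0$, we evaluate $\psi$ and $\psi''$ at $(y-x)/r$ in all integrals over $y$. With the notation \eqref{decomp}, put
\begin{gather*}
I_k=\int\psi^k\,d\nu_t,\qquad F=I_1,\qquad A=I_1-I_2,\qquad B=I_2-I_3,\\
p_j=M_j\,\psi\Bigl(\frac{a_j-x}r\Bigr)^2,\qquad J=\int\psi^2\rho_t\,dy,\qquad\Gamma=I_2^2-\sum_jp_j^2-J.
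\end{gather*}

\begin{lemma}\label{lem:conc}
For almost every $t$, at every critical point of $F(\cdot,t)$,
\[
r^2\partial_tF\ge2\Gamma+4B-2A^2.
\]
Moreover, $\Gamma\ge J(2\sum_jp_j-1)$ and $\Gamma\ge I_2(I_2-M_*)$, where $M_*=\max(1,\max_jM_j)$.
\end{lemma}

\begin{proof}
We have $F=-r\im G(x+ir,t)$ and $\psi''=6\psi^2-8\psi^3$. At a critical point, $G'(x+ir,t)$ is real and equals $r^{-2}(2I_2-I_1)$. Thus \eqref{heat} gives
\begin{align*}
r^2\partial_tF&=\bra{\nu_t+q_t,\psi''}+2I_1(2I_2-I_1)\\
&=2I_2^2-2I_2+8B-2A^2+\bra{q_t,\psi''}.
\end{align*}
Now $\psi''+2\psi^4=2\psi^2(1-\psi)(3-\psi)\ge0$. So the $j$th atom contributes to $\bra{q_t,\psi''}$ at least
\[
-2M_j(M_j-1)\psi^4=-2p_j^2+2p_j-2M_j\psi^2(1-\psi^2)\ge-2p_j^2+2p_j-4M_j\psi^2(1-\psi).
\]
Sum over $j$, and use $B=\int\psi^2(1-\psi)\,d\nu_t$ and $I_2=J+\sum_jp_j$. This proves the first inequality. The bounds on $\Gamma$ follow from the same expression for $I_2$ and from $p_j\le M_j$.
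\end{proof}

\section{Expansions in Hermite polynomials}

The next lemma is the classical local expansion for the heat equation, used in \cite{PS}. We include a proof because our potential is only measurable in time.

\begin{lemma}\label{lem:Hermite}
Let $Y$ and $V$ be bounded, and holomorphic in $z$ on a disc about zero, for $t\le t_0$ close to $t_0$. Suppose that $\partial_tY=Y''-VY$ in integrated form, and that $Y(z,t_0)=z^n+gz^{n+1}+O(z^{n+2})$. With $s=\sqrt{2(t_0-t)}$, locally uniformly in $\xi\in\mathbb C$,
\[
Y(s\xi,t)=s^n\bigl(H_n(\xi)+gsH_{n+1}(\xi)+O(s^2)\bigr).
\]
\end{lemma}

\begin{proof}
Say that a bounded holomorphic function $U=\sum_kU_k(t)z^k$ has order $p$ if $U_k(t)=O(s^{p-k})$ for $0\le k<p$. This implies $U(s\xi,t)=O(s^p)$, and it is preserved under multiplication by $V$.

Suppose that $U(z,t_0)=O(z^p)$ and that $f=\partial_tU-U''$ has order $p-2$. Then $U$ has order $p$. To see this, integrate $\dot U_k=(k+1)(k+2)U_{k+2}+f_k$ from $t_0$, successively for $k=p-1,p-2,\dots,0$.

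Induction on $p$ now shows that $Y$ has order $n$. Each $s^kH_k(z/s)$ solves the heat equation and equals $z^k$ at $t_0$. Applying the same observation to $U=Y-s^nH_n(z/s)-gs^{n+1}H_{n+1}(z/s)$, for which $f=-VY$, shows that $U$ has order $n+2$.
\end{proof}

\end{document}
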